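# False Discovery Rates under Positive Factor Dependence: Sharp Bounds beyond Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one-sided normal tests with nonnegative correlations, the Benjamini–Hochberg (BH) procedure controls the false discovery rate (FDR). We determine what remains of this guarantee in factor models without normality. Each statistic is the sum of a mean, a linear combination of $K$ independent factors, and independent noise. The factors and the noise have arbitrary densities, the noise law may vary between tests, and the $p$-values are exact and one-sided. Worst cases are taken over these laws, the loadings, the means and the number of tests.

With one factor and nonnegative loadings, the worst FDR at level $\alpha$ is exactly $\alpha\{1+\log(1/\alpha)\}$. With $K$ factors and nonnegative loadings, we find it up to absolute constants for all $K$ and $\alpha$. If $K\to\infty$ and $\alpha\sqrt K\to c$, it converges to $\mathbb E\min\{1,c\,\Phi(N)/\phi(N)\}$, where $N$ is standard normal. With loadings of either sign it is $\min\{1,\alpha K\log2\}+o(1)$.

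We also treat linear statistics of i.i.d. errors with a density and finite variance. The classical bound ($\alpha$ times the proportion of true nulls) holds for all nonnegative loadings if and only if the errors have increasing failure rate. It holds for all nonnegative correlations if and only if they are normal.

***Keywords.*** Benjamini–Hochberg procedure, Factor models, False discovery rate, Increasing failure rate, Multiple testing under dependence.

## 1 Introduction

Test statistics often share sources of variation, such as a control group or a batch effect. When these sources move all statistics in the same direction, the procedure of Benjamini and Hochberg (1995) is usually applied without correction. The justification is the theorem of Benjamini and Yekutieli (2001), which gives FDR control under positive regression dependence (PRDS). For one-sided normal tests, nonnegative correlation implies PRDS. Under arbitrary dependence, the general bound for $n$ tests is larger by a factor of about $\log n$.

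The normal case has seen rapid progress. Dobriban (2026) showed that BH can exceed its level for two-sided tests. Lei (2026) found the leading term, as $\alpha\to0$, of the worst FDR in Gaussian one-factor models with loadings of either sign. Wei (2026) extended this to any fixed number of Gaussian factors, and proved an $O(\alpha\log(1/\alpha))$ bound for all Gaussian correlation matrices.

Less is known beyond normality. Finner, Dickhaus and Roters (2007) computed limiting FDRs in exchangeable models. Su (2018) proved the bound $\alpha\{1+\log(1/\alpha)\}$ when the null $p$-values are positively regression dependent and the others are arbitrary. A recent preprint (arXiv:2612.48850) studies sharp bounds for conditionally independent $p$-values, where nominal control can also fail; we have not compared our results with its full text. Dey (2024) considered equicorrelated statistics with general factor and noise laws, and showed that the Bonferroni familywise error rate (FWER) vanishes for light-tailed noise. He asked how the Hochberg, Hommel and BH procedures behave under general distributions.

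We take up this question for BH, in Dey's model and its extension to $K$ independent factors. With exact one-sided $p$-values, the worst FDR over all $n$ and all means is as follows.

| Loadings | Factor and noise densities | Worst FDR |
|---|---|---|
| nonnegative, any $K$ | increasing failure rate | $\alpha$ |
| nonnegative, $K=1$ | arbitrary | $\alpha\{1+\log(1/\alpha)\}$ |
| nonnegative, $K\to\infty$, $\alpha\sqrt K\to c$ | arbitrary | tends to $\mathbb E\min\{1,c\,\Phi(N)/\phi(N)\}$ |
| either sign, $K\to\infty$ | arbitrary | $\min\{1,\alpha K\log 2\}+o(1)$ |

Thus the correction that BH needs is governed by the number of factors, however many tests there are. Positivity of the loadings does not remove the correction, but reduces it from order $K$ to order $\sqrt K$. The lower bounds in the last two rows use noise laws that vary between tests.

Section 2 sets up the framework. Section 3 computes the worst case for given factors and applies it to equicorrelation. Section 4 treats $K$ factors. Section 5 characterizes the error laws that preserve the classical bound. Section 6 gives numerical values, and Section 7 concludes.

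Throughout, $\bar F(x)=\mathbb P(Y\ge x)$ for $Y\sim F$, and $N$ is a standard normal variable with cdf $\Phi$ and density $\phi$.

## 2 Preliminaries

### 2.1 The General Factor Model Framework

We observe
$$X_i=\mu_i+L_i+Z_i,\qquad L_i=\sum_{k=1}^K a_{ik}U_k,\qquad 1\le i\le n. \tag{2.1}$$
The factors $U_1,\dots,U_K$ and the noise variables $Z_1,\dots,Z_n$ are independent and have densities, which need not be equal. The *equicorrelated model* of Dey (2024) is the special case
$$X_i=\mu_i+\sqrt\rho\,U+\sqrt{1-\rho}\,Z_i,\qquad U\sim G,\quad Z_i\sim F, \tag{2.2}$$
where $F$ and $G$ have mean 0 and variance 1, and $\rho\in(0,1)$.

Let $G_i^\star$ be the law of $L_i$. We call $V_i=\bar G_i^\star(L_i)$ the *factor $p$-value* of test $i$. It is uniform on $(0,1)$, unless all loadings of test $i$ vanish, in which case $V_i=1$.

### 2.2 The Multiple Testing Problem

We test $H_{0i}:\mu_i=0$ against $H_{1i}:\mu_i>0$. The $p$-value is $P_i=\bar F_i^\star(X_i)$, where $F_i^\star$ is the law of $X_i-\mu_i$. Null $p$-values are exactly uniform, so any loss of error control is caused by dependence.

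Let $\mathcal A$ be the set of true nulls, and let $\pi_0=|\mathcal A|/n$. The false discovery proportion (FDP) is the fraction of rejections that lie in $\mathcal A$, with $0/0=0$. The FDR is its expectation.

### 2.3 The Benjamini–Hochberg Procedure

At level $\alpha\in(0,1)$, BH rejects the $R$ smallest $p$-values, where $R=\max\{k:P_{(k)}\le\alpha k/n\}$ and $\max\emptyset=0$. We use two standard facts. First, if at least $nt/\alpha$ of the $p$-values are at most $t$, then all of these are rejected. Second, if $R_i$ is the number of rejections after $P_i$ is replaced by 0, then
$$\mathrm{FDP}=\sum_{i\in\mathcal A}\frac{\mathbf 1\{P_i\le \alpha R_i/n\}}{R_i}. \tag{2.3}$$

**Theorem 2.1** (Benjamini and Yekutieli, 2001). *Suppose that $\mathbb P(R\ge k\mid P_i\le t)$ is nonincreasing in $t$, for every $k$ and every $i\in\mathcal A$. Then*
$$\mathrm{FDR}\le\pi_0\alpha. \tag{2.4}$$
*The hypothesis holds under PRDS, and in particular for jointly normal statistics with nonnegative correlations.*

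This is the form that their proof uses. Indeed, $\mathrm{FDR}=\frac\alpha n\sum_{i\in\mathcal A}\sum_k\mathbb P(R=k\mid P_i\le\alpha k/n)$, and the hypothesis bounds each inner sum by a telescoping sum that is at most 1.

## 3 Worst-Case FDR for Given Factors

### 3.1 An Exact Formula

The worst FDR over noise laws is determined by the harmonic mean of the factor $p$-values.

**Theorem 3.1.** *(i) In every model (2.1),*
$$\mathrm{FDR}\le\mathbb E\min\Big\{1,\frac\alpha n\sum_{i\in\mathcal A}\frac1{V_i}\Big\}.$$

*(ii) Fix the factor laws and $M$ nonzero loading vectors, with factor $p$-values $V_1,\dots,V_M$. Consider the models with $n=Mr$ in which each loading vector is used $r$ times. The supremum of the FDR over $r$, the means and the noise laws equals*
$$\mathbb E\min\Big\{1,\frac\alpha M\sum_{m=1}^M\frac1{V_m}\Big\}.$$
*It suffices to use one noise law, with bounded support, for each loading vector.*

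Conditioning on the factors in (2.3) is also the starting point of Lei (2026), Sun (2026) and Wei (2026) for Gaussian models. Lei's lower bound, like ours, arranges the signals so that the BH threshold follows the factor.

**Proof of Theorem 3.1.** (i) Let $i\in\mathcal A$. The function $H_t(x)=\mathbb P\{\bar F_i^\star(x+Z_i)\le t\}$ is nondecreasing in $x$. Hence
$$t=\mathbb EH_t(L_i)\ge H_t(x)\,\mathbb P(L_i\ge x).$$
This says that $\mathbb P(P_i\le t\mid U)\le t/V_i$, where $U=(U_1,\dots,U_K)$. Given $U$, the variables $P_i$ and $R_i$ are independent. So (2.3) gives $\mathbb E(\mathrm{FDP}\mid U)\le\frac\alpha n\sum_{i\in\mathcal A}V_i^{-1}$. Also $\mathrm{FDP}\le1$.

(ii) The upper bound follows from (i). For the lower bound, fix $\varepsilon\in(0,1)$ and put $\psi(v)=\min\{1,\frac\alpha M\sum_mv_m^{-1}\}$.

*Step 1: discretization.* Consider the countably many rational pairs $(v,\lambda)$ with $v\in(0,1]^M$ and $0<\lambda<\psi(v)$. Almost surely, $\psi(V)$ is the supremum of $\lambda$ over the pairs with $V_m<v_m$ for all $m$. By monotone convergence, there are pairs $(v^j,\lambda_j)$ with $\lambda_1\ge\dots\ge\lambda_J$, and a number $\gamma\in(0,1)$, such that
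$$\mathbb E\max_{j\le J}\lambda_j\mathbf 1_{\Omega_j}\ge\mathbb E\psi(V)-\varepsilon. \tag{3.1}$$
Here $\Omega_j=\{V_m\le(1-\gamma)v^j_m\text{ and }L_m\ge-1/\gamma\text{ for all }m\}$.

*Step 2: the model.* For a small $\eta>0$ and any $\kappa\in(0,\eta^J]$, put
$$t_j=\kappa\eta^j,\qquad w_{mj}=t_j/v_m^j,\qquad p_{mj}=(\lambda_j^{-1}-1)w_{mj},\qquad 1\le j\le J.$$
Define $w_{m0}$ and $p_{m0}$ so that each sequence sums to 1 over $0\le j\le J$.

A statistic has *type* $m$ if it uses the $m$th loading vector. Give it the noise $BD+\delta\xi$. Here $B,\delta>0$ are constants, $\mathbb P(D=j)=w_{mj}$, and $\xi$ is an independent uniform variable on $(0,1)$. For each $j\ge1$, give mean $jB$ to $\lfloor rp_{mj}\rfloor$ statistics of type $m$. The others are null.

Call the integer $D+\mu/B$ the *height* of a statistic. As $r\to\infty$, the fraction of type $m$ statistics that have height $k$ tends to $q_{mk}=\sum_jp_{mj}w_{m,k-j}$. The fraction that have height $k$ and are null tends to $q^0_{mk}=p_{m0}w_{mk}$. In particular, $q_{m0}^0=q_{m0}$.

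*Step 3: the parameters.* Every product $p_{mj}w_{mk}$ with $j,k\ge1$ is $O(\eta^2t_J)$. Therefore, uniformly in $\kappa$,
$$q_{mj}=(1+O(\eta))\,w_{mj}/\lambda_j,\qquad q_{mj}^0=(1+O(\eta))\,w_{mj},\qquad 1\le j\le J.$$
Since $\lambda_j<\psi(v^j)$, we can fix $\eta$ so that for all $m$, all $1\le j\le J$ and all $\kappa$,
$$q^0_{mj}\ge(1-\varepsilon)\lambda_jq_{mj},\qquad \sum_{k>j}q_{mk}\le\varepsilon q_{mj}, \tag{3.2}$$
$$\frac1M\sum_mq_{mj}>\frac{t_j}\alpha,\qquad \sum_{k>j}w_{mk}\le\frac{\gamma t_j}3. \tag{3.3}$$
By uniform continuity, every sufficiently small $\delta$ satisfies $\mathbb P(L_m\ge x-\delta)\le\mathbb P(L_m\ge x)+\gamma v_m^j/3$ for all $x,m,j$. Fix such a $\delta$. Finally, take any $\kappa$, and any $B$ large enough that
$$\mathbb P(L_m\ge B-\delta-1/\gamma)\le\gamma t_J/3\quad\text{for all }m. \tag{3.4}$$

*Step 4: the FDP.* Condition on a value of the factors in $\Omega_j$. Split the null tail probability of type $m$ according to $D>j$, $D=j$ and $D<j$. This shows that every value at least $L_m+jB$ has $p$-value at most
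$$\frac{\gamma t_j}3+w_{mj}\Big(V_m+\frac{\gamma v_m^j}3\Big)+\frac{\gamma t_J}3\le t_j.$$
So all statistics of height at least $j$ have $p$-values at most $t_j$. By (3.3), BH rejects all of them with probability tending to 1.

On that event, the rejected statistics of type $m$ are those above some cutoff not exceeding $L_m+jB$. The variable $\xi$ has the same law at all heights and for all means. By the Glivenko–Cantelli theorem, the numbers of false rejections and of all rejections of type $m$, divided by $r$, are
$$\sum_k\theta_kq_{mk}^0+o_P(1)\qquad\text{and}\qquad\sum_k\theta_kq_{mk}+o_P(1).$$
The weights $\theta_k\in[0,1]$ depend on the cutoff, and $\theta_k=1$ for $k\ge j$.

Put $s=\sum_{k\le j}\theta_kq_{mk}\ge q_{mj}>0$. By (3.2) and the ordering of the $\lambda_k$, the first sum is at least $(1-\varepsilon)\lambda_js$ and the second is at most $(1+\varepsilon)s$. Hence $\mathrm{FDP}\ge\frac{1-\varepsilon}{1+\varepsilon}\lambda_j-o_P(1)$ on $\Omega_j$. Fatou's lemma and (3.1) give
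$$\liminf_{r\to\infty}\mathrm{FDR}\ge\frac{1-\varepsilon}{1+\varepsilon}\{\mathbb E\psi(V)-\varepsilon\}.$$
Let $\varepsilon\to0$. ∎

### 3.2 FDR under General Equicorrelation

**Theorem 3.2.** *In model (2.2), fix any $G$, any $\rho\in(0,1)$ and any $\alpha\in(0,1)$. Then*
$$\sup_{F,\,n,\,\mu}\mathrm{FDR}=\alpha\{1+\log(1/\alpha)\}.$$

**Proof of Theorem 3.2.** Apply Theorem 3.1 with $M=1$, and note that $\int_0^1\min(1,\alpha/v)\,dv=\alpha\{1+\log(1/\alpha)\}$. It remains to give the noise in the construction mean 0 and variance $1-\rho$.

Take $\delta^2/12<1-\rho$. Since $x^2\,\mathbb P(U\ge x)\to0$, condition (3.4) can be met with $B=o(\kappa^{-1/2})$ as $\kappa\to0$. Since $\operatorname{Var}D=O(\kappa)$, the noise variance is then below $1-\rho$ for small $\kappa$. Increase $B$ until it equals $1-\rho$, which preserves (3.4). Centering the noise does not change the $p$-values. ∎

The extremal noise laws are multimodal, but control also fails for familiar laws. The next result covers standardized Student noise with a normal factor.

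**Theorem 3.3.** *In model (2.2), let $\bar F$ be regularly varying at $+\infty$. Let $\bar G$ be everywhere positive, with $\bar G(x)=o(\bar F(x))$ as $x\to\infty$. Under the global null, for all $\alpha,\rho\in(0,1)$,*
$$\liminf_{n\to\infty}\mathrm{FDR}\ge\alpha+(1-\alpha)\beta_\rho,$$
*where $\beta_\rho>0$ and $\liminf_{\rho\to1}\beta_\rho\ge\alpha$.*

**Proof of Theorem 3.3.** Given $U=u$, the $p$-values are i.i.d. with some cdf $H_u$. Let $\mathcal B$ be the set of $u$ such that $H_u(t)>t/\alpha$ for some $t$, and put $\beta_\rho=\mathbb P(U\in\mathcal B)$. For $u\in\mathcal B$, the law of large numbers gives $\mathbb P(R\ge1\mid U=u)\to1$.

As $u\to\infty$ we have $H_u(\alpha/2)\to1$, so $\beta_\rho>0$. If $\bar G(u)<t<\alpha$, then $H_u(t)\to1$ as $\rho\to1$. So $\liminf_{\rho\to1}\beta_\rho\ge\alpha$.

Now let $u$ be arbitrary, and write $Z=\sqrt{1-\rho}\,Z_1$. For every $\delta\in(0,1)$,
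$$\mathbb P\{Z\ge(1+\delta)x\}\,\mathbb P(\sqrt\rho U\ge-\delta x)\le\bar F_1^\star(x)\le\mathbb P\{Z\ge(1-\delta)x\}+\mathbb P(\sqrt\rho U\ge\delta x).$$
The tail assumptions therefore give $\bar F_1^\star(x)\sim\mathbb P(Z\ge x)\sim\mathbb P(Z\ge x-\sqrt\rho u)$. In other words, $H_u(t)/t\to1$ as $t\to0$.

Fix $\gamma\in(0,1)$ and $t_0>0$ with $H_u(t)\ge\gamma t$ on $[0,t_0]$. Write $P_i=H_u^{-1}(\xi_i)$ with independent uniform $\xi_i$. By the identity of Simes (1986), with probability exactly $\gamma\alpha$ there is a $k$ with $\xi_{(k)}\le\gamma\alpha k/n$. The probability that this occurs for some $k>nt_0/\alpha$ tends to 0, by the Glivenko–Cantelli theorem. For any other $k$ it implies $P_{(k)}\le\alpha k/n$. Letting $\gamma\to1$ gives $\liminf_n\mathbb P(R\ge1\mid U=u)\ge\alpha$.

Under the global null, $\mathrm{FDR}=\mathbb P(R\ge1)$. Fatou's lemma finishes the proof. ∎

**Remark 1.** Since $H_u(t)/t\to1$, the Bonferroni FWER in Theorem 3.3 tends to $1-e^{-\alpha}$. The smallest $p$-values ignore the factor and use up the whole level of BH. Large values of the factor then add further errors.

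**Remark 2.** Model (2.2) is a monotone unidimensional latent variable model in the sense of Holland and Rosenbaum (1986). Benjamini and Yekutieli (2001, Section 3.1) list such models among their PRDS examples. Theorems 3.2 and 3.3 show that this example needs a further assumption; their main theorem is unaffected. The proof of Theorem 3.1(i) uses only conditional independence and monotonicity. So $\alpha\{1+\log(1/\alpha)\}$ is the sharp bound for that whole class.

**Remark 3.** The same function of $\alpha$ appears in Su (2018). His dependence condition implies the Simes inequality for the nulls, which fails in Theorem 3.3. His extremal non-null $p$-values are chosen after seeing the nulls, whereas ours come from fixed location shifts.

## 4 Worst-Case FDR under General Factor Dependence

Let $W_K^+(\alpha)$ be the supremum of the FDR over all models (2.1) with $K$ factors and nonnegative loadings. The number of tests, the means, the loadings and all laws are free. Define $W_K^\pm(\alpha)$ likewise, with loadings of either sign. Theorems 3.1(i) and 3.2 give $W_1^+(\alpha)=\alpha\{1+\log(1/\alpha)\}$.

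In this section, $E=(E_1,\dots,E_K)$ has independent standard exponential coordinates, and $T=\sum_kE_k$.

### 4.1 Nonnegative Loadings

Our upper bound rests on one inequality. Conditioning on an increasing event of probability $e^{-s}$ raises $T$ stochastically by at least $s$.

**Lemma 4.1.** *If $A\subset[0,\infty)^K$ is an increasing Borel set and $\mathbb P(E\in A)=e^{-s}$, then for every $\tau$,*
$$\mathbb P(T\le\tau\mid E\in A)\le\mathbb P(T\le\tau-s).$$

**Proof of Lemma 4.1.** Let $g\ge0$ be bounded and nondecreasing on $[0,\infty)$. Put $I(x)=\int_x^\infty g(y)e^{-y}dy$ and $\bar g=I(0)$. Monotonicity gives $I(x)\ge g(x)e^{-x}$. Hence, for $c>0$,
$$\int_0^\infty g(x)\mathbf 1\{g(x)\ge ce^x\}e^{-x}dx\le\int_{\{I\ge c\}}g(x)e^{-x}dx=(\bar g-c)_+=\int_0^\infty\bar g\,\mathbf 1\{\bar g\ge ce^x\}e^{-x}dx.$$

For a bounded nondecreasing $g\ge0$ on $[0,\infty)^K$, define
$$\mathcal J(g)=\mathbb E\big[g(E)\mathbf 1\{g(E)\ge e^{T-\tau}\}\big].$$
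Apply the first display in one coordinate, with the others fixed. It shows that averaging $g$ over that coordinate cannot decrease $\mathcal J$. The average is again nondecreasing, so we may average over all coordinates in turn. This gives $\mathcal J(\mathbf 1_A)\le\mathcal J(e^{-s})$, that is, $\mathbb P(E\in A,\,T\le\tau)\le e^{-s}\,\mathbb P(T\le\tau-s)$. ∎

**Theorem 4.1.** *In every model (2.1) with nonnegative loadings, and for every $\tau$,*
$$\mathrm{FDR}\le\mathbb P(T>\tau)+\pi_0\alpha\,\{\mathbb P(T\le\tau)+\mathbb E(\tau-T)_+\}.$$

**Proof of Theorem 4.1.** By the quantile transformation, we may take $U_k$ to be a nondecreasing function of $E_k$. (Then $2T$ is Fisher's combination statistic of the factors.) If $L_i\not\equiv0$, the event $\{V_i\le e^{-s}\}$ is increasing in $E$ and has probability $e^{-s}$. Since
$$V_i^{-1}=1+\int_0^\infty e^s\,\mathbf 1\{V_i\le e^{-s}\}\,ds,$$
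Lemma 4.1 yields
$$\mathbb E[V_i^{-1};\,T\le\tau]\le\mathbb P(T\le\tau)+\int_0^\infty\mathbb P(T\le\tau-s)\,ds=\mathbb P(T\le\tau)+\mathbb E(\tau-T)_+. \tag{4.1}$$
This also holds when $V_i=1$. In Theorem 3.1(i), bound the minimum by 1 on $\{T>\tau\}$, and by its second argument elsewhere. ∎

We now state the main result. It shows that Theorem 4.1 always has the right order, and that it is asymptotically exact.

**Theorem 4.2.** *(i) For $K\ge1$ and $\alpha\in(0,1)$, put*
$$\ell=1+\log_+\frac1{\alpha\sqrt K},\qquad b=\alpha\big(\sqrt{K\ell}+\ell\big).$$
*Then $\frac14\min(1,b)\le W_K^+(\alpha)\le\min(1,3b)$.*

*(ii) If $K\to\infty$ and $\alpha\sqrt K\to c\in[0,\infty]$, then*
$$W_K^+(\alpha)\to\Psi(c):=\mathbb E\min\Big\{1,\ c\,\frac{\Phi(N)}{\phi(N)}\Big\}.$$

Equality holds in Lemma 4.1 for upper orthants. For the lower bound we therefore use linear statistics whose upper level sets are nearly orthants.

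**Lemma 4.2.** *Let $Q(\theta)=\sum_{k=1}^K\prod_{l\ne k}(1-\theta+\theta E_l)$. Then*
$$W_K^+(\alpha)\ge\mathbb E\min\Big\{1,\ \alpha\int_0^1Q(\theta)\,d\theta\Big\}.$$

**Proof of Lemma 4.2.** Let $u_k=e^{-E_k}$, which is uniform on $(0,1)$. For $d\ge1$, take the factors $U_k=-u_k^d$. For $\omega\in(0,1)^K$, take the positive loadings $\omega_k^{-d}$. They give $L_\omega=-\sum_k(u_k/\omega_k)^d$, with factor $p$-value $V_\omega$.

Draw $M$ independent uniform vectors $\omega$, and apply Theorem 3.1(ii) to each realization. Average over the draws and let $M\to\infty$. The strong law of large numbers, applied given $u$, and bounded convergence give
$$W_K^+(\alpha)\ge\mathbb E\min\Big\{1,\ \alpha\int_{(0,1)^K}V_\omega^{-1}\,d\omega\Big\}. \tag{4.2}$$

Put $\theta=\min_k\omega_k/u_k$. Let $u'$ be an independent copy of $u$. If $L_\omega(u')\ge L_\omega(u)$, then $u_k'\le K^{1/d}\omega_k/\theta$ for all $k$. Hence
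$$V_\omega^{-1}\ge K^{-K/d}\prod_l\max(1,\theta/\omega_l).$$

We integrate the product over the set where $\theta\le1$ and the minimum is attained at $k$. Substitute $\omega_k=\theta u_k$. The Jacobian $u_k$ cancels the $k$th term of the product, which is $1/u_k$. Each other coordinate contributes
$$\int_{\theta u_l}^1\max(1,\theta/\omega_l)\,d\omega_l=\theta E_l+1-\theta.$$
Summing over $k$ gives $\int V_\omega^{-1}d\omega\ge K^{-K/d}\int_0^1Q(\theta)\,d\theta$. Insert this in (4.2) and let $d\to\infty$. ∎

**Proof of Theorem 4.2.** (i) Suppose first that $\alpha\sqrt K\le1$, so that $\alpha\sqrt K=e^{1-\ell}$.

For the upper bound, take $\tau=K+\sqrt{2K\ell}+\ell$. Laurent and Massart (2000, Lemma 1) show that $\mathbb P(\chi_D^2\ge D+2\sqrt{Dx}+2x)\le e^{-x}$. Since $2T\sim\chi^2_{2K}$, we get $\mathbb P(T>\tau)\le e^{-\ell}$. Also $\mathbb E(K-T)_+\le\sqrt K/2$. So Theorem 4.1 gives
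$$W_K^+(\alpha)\le\alpha\big(\sqrt K/e+1+\sqrt K/2+\sqrt{2K\ell}+\ell\big)\le3b.$$

For the lower bound, if $\ell>K$ then $W_K^+(\alpha)\ge W_1^+(\alpha)\ge\alpha\ell\ge b/2$. If $\ell\le K$, put $\theta_0=\sqrt{\ell/(2K)}$ and $Y=\alpha\int_0^{\theta_0}Q(\theta)\,d\theta$. For $\theta\le\theta_0$, each product in $Q$ has mean 1 and second moment $(1+\theta^2)^{K-1}\le e^{\ell/2}$. Hence $\mathbb EY=e^{1-\ell}\sqrt{\ell/2}$, and Minkowski's inequality gives
$$\mathbb EY^2\le e^{\ell/2}(\mathbb EY)^2=e^{1-\ell/2}\sqrt{\ell/2}\;\mathbb EY\le\sqrt{e/2}\;\mathbb EY.$$
Since $\min(1,y)\ge y-y^2/4$,
$$\mathbb E\min(1,Y)\ge0.708\,\mathbb EY\ge\tfrac12\alpha\sqrt{K\ell}\ge b/4.$$
Now apply Lemma 4.2.

If $\alpha\sqrt K>1$, then $b>1$ and the upper bound is trivial. The lower bound of Lemma 4.2 increases with $\alpha$, and the last display shows that it is at least $1/2$ at $\alpha=K^{-1/2}$.

(ii) Let $0<c<\infty$. The function
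$$\frac{\Phi(z)}{\phi(z)}=\int_0^\infty e^{xz-x^2/2}\,dx$$
increases from 0 to $\infty$. Choose $z$ with $c\,\Phi(z)=\phi(z)$, and take $\tau=K+z\sqrt K$ in Theorem 4.1. The variables $N_K=(T-K)/\sqrt K$ converge in law to $N$ and have variance 1. Therefore
$$\limsup W_K^+(\alpha)\le1-\Phi(z)+c\int_{-\infty}^z\Phi(y)\,dy=\Psi(c).$$

For the reverse inequality, fix $x_0>0$. In probability, $\max_l|E_l-1|/\sqrt K\to0$ and $K^{-1}\sum_l(E_l-1)^2\to1$. Expanding the logarithm gives
$$\sum_{l\ne k}\log\Big\{1+\frac{x(E_l-1)}{\sqrt K}\Big\}=xN_K-\frac{x^2}2+o_P(1),$$
uniformly in $k$ and in $0\le x\le x_0$. Hence $\alpha\int_0^{x_0/\sqrt K}Q(\theta)\,d\theta$ converges in law to $c\int_0^{x_0}e^{xN-x^2/2}dx$. Apply Lemma 4.2 and let $x_0\to\infty$. This gives $\liminf W_K^+(\alpha)\ge\Psi(c)$.

Both bounds used above are monotone in $\alpha$. Since $\Psi(0+)=0$ and $\Psi(c)\to1$ as $c\to\infty$, the cases $c=0$ and $c=\infty$ follow. ∎

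### 4.2 Loadings of Either Sign

**Theorem 4.3.** *For all $K\ge1$ and $\alpha\in(0,1)$,*
$$0\le W_K^\pm(\alpha)-\min\{1,\alpha K\log2\}\le5K^{-1/4}.$$

**Proof of Theorem 4.3.** For the lower bound, let $U_k$ be a fair random sign $\epsilon_k$ plus an independent uniform variable on $(-2^{-K-1},2^{-K-1})$. Use the $2^K$ loading vectors $(\sigma_k2^{-k})_{k\le K}$, where $\sigma\in\{-1,1\}^K$.

The $2^K$ sums $\sum_k\pm2^{-k}$ are spaced $2^{1-K}$ apart, so the uniform perturbations do not change their order. If $\sum_k\sigma_k\epsilon_k2^{-k}$ is the $j$th largest of them, then $V_\sigma\le j2^{-K}$. As $\sigma$ varies, $j$ takes each value once. Thus
$$2^{-K}\sum_\sigma V_\sigma^{-1}\ge\sum_{j\le2^K}\frac1j\ge K\log2,$$
and Theorem 3.1(ii) applies.

For the upper bound, write $U_k$ as a nondecreasing function of a uniform variable $\xi_k$. Put $E_k^+=-\log(1-\xi_k)$ and $E_k^-=-\log\xi_k$. The variable $T_*=\sum_k\max(E_k^+,E_k^-)$ has the law of $K\log2+T$.

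Each $L_i$ is nondecreasing in $(E_k^{\sigma_k})_k$ for a suitable sign vector $\sigma$, and $\sum_kE_k^{\sigma_k}\le T_*$. So (4.1) gives $\mathbb E[V_i^{-1};T_*\le\tau]\le1+\mathbb E(\tau-T)_+$. Take $\tau=K\log2+K+K^{3/4}$. By Theorem 3.1(i) and Chebyshev's inequality,
$$\mathrm{FDR}\le K^{-1/2}+\alpha\big(K\log2+\tfrac52K^{3/4}\big).$$
This proves the claim when $\alpha K\log2\le1$. Otherwise the upper bound is trivial. ∎

## 5 Error Laws that Preserve the Classical Bound

A law has *increasing failure rate* (IFR) if $\bar F$ is log-concave. Every log-concave density gives an IFR law, but an IFR density need not even be unimodal.

We now consider linear statistics
$$X=\mu+AY, \tag{5.1}$$
where $Y$ has independent coordinates with densities, and $A$ has no zero row. Repeated rows are allowed. This includes (2.1) for every $K$.

### 5.1 Increasing Failure Rate Is Sufficient

**Theorem 5.1.** *In (5.1), let $A$ have nonnegative entries and let every $Y_j$ be IFR. Then $\mathrm{FDR}\le\pi_0\alpha$. Moreover, the procedures of Hochberg (1988) and Hommel (1988) control the FWER at level $\alpha$ under every configuration of the hypotheses.*

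Efron (1965) proved that independent variables with log-concave densities increase stochastically with the value of their sum. That gives the theorem for log-concave densities. We show that IFR is enough when the conditioning is on the sum exceeding a value.

Call an integer-valued $Y$ IFR if its hazard $\mathbb P(Y=k)/\mathbb P(Y\ge k)$ is nondecreasing where it is defined. The next lemma is the discrete form of classical closure properties (Barlow, Marshall and Proschan, 1963).

**Lemma 5.1.** *For integer-valued variables, IFR is preserved by conditioning on $\{Y\ge y\}$ or on $\{Y<y\}$. It is also preserved by sums of independent, finitely supported variables.*

**Proof of Lemma 5.1.** The first conditioning replaces the hazard below $y$ by zero. The second divides the hazard at $k<y$ by $1-\bar F(y)/\bar F(k)$, which is nonincreasing in $k$.

Let $f$ and $g$ be IFR mass functions with tails $\bar F$ and $\bar G$. The IFR property gives $f(k+1)\bar F(k')\ge f(k)\bar F(k'+1)$ for $k\le k'$, and likewise for $g$. The tail $\bar H$ of the convolution satisfies $\bar H(s+i-j)=\sum_y\bar F(s+i-y)g(y-j)$ for $i,j\in\{0,1\}$. By the Cauchy–Binet formula and summation by parts, $\bar H(s)^2-\bar H(s-1)\bar H(s+1)$ equals
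$$\sum_{y<x}\big[f(s-x+1)\bar F(s-y)-f(s-x)\bar F(s-y+1)\big]\big[g(y)\bar G(x-1)-g(y-1)\bar G(x)\big].$$
Both brackets are nonnegative. ∎

**Lemma 5.2.** *Let $Y_1,\dots,Y_d$ be independent IFR variables with densities, and let $S$ be their sum. For every closed increasing $D\subset\mathbb R^d$, the probability $\mathbb P(Y\in D\mid S\ge s)$ is nondecreasing in $s$ where it is defined.*

**Proof of Lemma 5.2.** We adapt the induction that Feder and Mihail (1992) used for balanced matroids.

First let the $Y_j$ be integer-valued, IFR and finitely supported. Their supports are then intervals. Let $\chi$ be a nondecreasing function of $Y$, and suppose $\mathbb P(S=s)>0$. Write $\nu$ for the law of $Y$ given $S=s$, and $\nu^+$ for its law given $S\ge s$. We prove
$$\nu(\chi)\le\nu^+(\chi) \tag{5.2}$$
by induction on the sum of the support sizes.

Every point in the support of $\nu^+$ dominates a point in the support of $\nu$, as one sees by lowering coordinates one unit at a time. So (5.2) holds when $\nu$ is a point mass. This covers the base case.

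Otherwise, consider the events $B=\{Y_j\ge y\}$, where $y$ is a non-minimal support point of $Y_j$. Their indicators add up to $S$ minus a constant. Under $\nu$ this sum is constant, so their covariances with $\chi$ add up to zero. Events with $\nu(B)\in\{0,1\}$ contribute nothing, and some event has $0<\nu(B)<1$. We can therefore choose $B=\{Y_j\ge y\}$ with
$$0<\nu(B)<1,\qquad \nu(\chi\mid B)\ge\nu(\chi\mid B^c).$$

Next, $\nu^+(S=s\mid Y_j=x)$ is the hazard of $S-Y_j$ at $s-x$. By Lemma 5.1, it is nonincreasing in $x$. So $B$ and $\{S=s\}$ are nonpositively correlated under $\nu^+$, which means that $\nu(B)\le\nu^+(B)$. It follows that
$$\nu(\chi)\le\nu^+(B)\,\nu(\chi\mid B)+\nu^+(B^c)\,\nu(\chi\mid B^c).$$

Conditioning on $B$ or on $B^c$ preserves independence and IFR, and it shrinks a support. By induction, the right side is at most
$$\nu^+(B)\,\nu^+(\chi\mid B)+\nu^+(B^c)\,\nu^+(\chi\mid B^c)=\nu^+(\chi).$$
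This proves (5.2). Since $\nu^+(\chi)$ is a convex combination of $\nu(\chi)$ and $\mathbb E(\chi\mid S\ge s+1)$, the function $\mathbb E(\chi\mid S\ge s)$ is nondecreasing.

For variables with densities, let $Y_j^{(m)}$ be $\lfloor mY_j\rfloor$ conditioned to lie in $[-m^2,m^2]$. It is IFR, and $Y^{(m)}/m\to Y$ in law. Since $S$ has no atoms, the monotonicity passes to the limit for bounded, continuous, nondecreasing $\chi$. Finally, take $\chi=(1-r\operatorname{dist}(\cdot,D))_+$ and let $r\to\infty$. ∎

**Proof of Theorem 5.1.** Fix $i\in\mathcal A$, and condition on the $Y_j$ with $A_{ij}=0$. These are independent of $X_i$. The remaining variables $A_{ij}Y_j$ are independent and IFR, and their sum is $X_i$. In these variables, $\{R\ge k\}$ is a closed increasing set. Lemma 5.2 thus verifies the hypothesis of Theorem 2.1, which gives the FDR bound.

Apply this bound to the true nulls alone. It shows that their Simes test has level $\alpha$. Hommel's procedure is the closure of the Simes tests, and Hochberg's procedure rejects a subset of what Hommel's rejects. ∎

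### 5.2 Converse Results

**Theorem 5.2.** *Let $F$ have a density, mean 0 and variance 1. In (i) and (ii), consider the models (5.1) in which all $Y_j$ have law $F$.*

*(i) The bound (2.4) holds for all $\alpha$, all means and all entrywise nonnegative $A$ if and only if $F$ is IFR.*

*(ii) It holds for all $\alpha$, all means and all $A$ with $AA^\top$ entrywise nonnegative if and only if $F$ is normal.*

*(iii) If $F$ is not IFR, then $\mathrm{FDR}>\alpha$ under the global null, for some $\alpha$ and some model (5.1) with nonnegative $A$ and three errors: one with law $F$, one exponential and one uniform.*

We need a partial converse to Theorem 2.1.

**Lemma 5.3.** *Let $X$ and $X'$ have continuous laws, and let $P$ be the $p$-value of $X$. Suppose that (2.4) holds at every level whenever the statistics consist of the null statistic $X$ and finitely many positive shifts of $X'$. Then, for every $y$, the probability $\mathbb P(X'\ge y\mid P\le t)$ is nonincreasing on $0<t<\mathbb P(X'\ge y)$.*

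**Proof of Lemma 5.3.** Put $\alpha=t$ and $D=\{X'\ge y\}$. Since $t<\mathbb P(D)$, there is $\mu>0$ such that the $p$-value of $X'+\mu$ is at most $t$ exactly on $D$. For $1\le k<n$, use $X$, together with $n-k$ copies of $X'+\mu$ and $k-1$ copies of $X'+\mu'$. Let $\mu'\to\infty$.

On $D$, the null is rejected exactly when $P\le t$, and then $R=n$. Off $D$, it is rejected exactly when $P\le kt/n$, and then $R=k$. So the FDR tends to
$$\frac tn\big\{1+\mathbb P(D\mid P\le t)-\mathbb P(D\mid P\le kt/n)\big\}.$$
By assumption this is at most $t/n$. The ratios $k/n$ are dense in $(0,1)$, and $\mathbb P(D\mid P\le t)$ is continuous in $t$. ∎

**Proof of Theorem 5.2.** The "if" statements follow from Theorems 5.1 and 2.1.

For the converses, let $I=\{0<F<1\}$. Call $x\in I$ *regular* if $f(x)=F'(x)$ exists and is finite. Almost every point of $I$ is regular. Put
$$h(x)=\frac{f(x)}{\bar F(x)},\qquad m(x)=\mathbb E[Y_1;\,Y_1\ge x],\qquad e(x)=\frac{m(x)}{\bar F(x)}.$$
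Note that $m>0$ on $I$. The law $F$ is IFR exactly when $h$ is nondecreasing on the regular points.

Let $X=Y_1+\varepsilon Y_2$ and $X'=Y_2-\beta\varepsilon Y_1$, with $\beta\in\{0,1\}$. For regular $x$ and $y$, as $\varepsilon\downarrow0$,
$$\mathbb P(X'\ge y\mid X\ge x)=\bar F(y)+\varepsilon\{h(x)m(y)-\beta f(y)e(x)\}+o(\varepsilon). \tag{5.3}$$
To see this, note that the difference quotients of $F$ at a regular point are bounded. By dominated convergence, $\mathbb P(X\ge x)=\bar F(x)+o(\varepsilon)$. For the same reason, perturbing just one of the two events in $\mathbb P(Y_1\ge x,Y_2\ge y)$ changes it by $\varepsilon f(x)m(y)+o(\varepsilon)$ or by $-\beta\varepsilon f(y)m(x)+o(\varepsilon)$. Both indicators change only if $|Y_1-x|$ and $|Y_2-y|$ are $O(\varepsilon)$, which has probability $O(\varepsilon^2)$.

(i) Take $\beta=0$. Given regular $x<x'$, choose a regular $y$ with $\bar F(y)>\bar F(x)$. Lemma 5.3 and (5.3) give $h(x)\le h(x')$.

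(ii) Take $\beta=1$. Then $X$ is uncorrelated with both $X'$ and $-X'$, so Lemma 5.3 applies to both. Hence, for regular $y$, the quantity $h(x)m(y)-f(y)e(x)$ is the same at all regular $x$ with $\bar F(x)<\min\{F(y),\bar F(y)\}$.

Given two regular values of $y$, choose $x<x'$ that are admissible for both and satisfy $e(x)<e(x')$. At both values,
$$\frac{f(y)}{m(y)}=\frac{h(x')-h(x)}{e(x')-e(x)}.$$
So $f=cm$ almost everywhere on $I$, for a constant $c>0$. Since $m'(y)=-yf(y)$ almost everywhere, $m(y)$ is proportional to $\exp(-cy^2/2)$ on $I$. But $m$ tends to zero at both ends of $I$. Hence $I=\mathbb R$ and $F$ is normal.

(iii) Choose regular $x<x'$ with $h(x)>h(x')$, and $\delta>0$ with $\exp(-\delta)>\bar F(x)$. Let $U$ be uniform on $(-1,1)$ and let $E$ be standard exponential. Use $k$ copies of $X=Y_1+\varepsilon U$ and $n-k$ copies of $E+\delta U$, with $p$-values $P$ and $P'$. Put $w=k/n$ and $\omega=\exp(\delta U)/\mathbb E\exp(\delta U)$. Then $\mathbb P(P'\le t\mid U)=t\omega$ for $t\le\exp(-\delta)$.

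BH makes a rejection exactly when $P\le w\alpha$, or $P'\le(1-w)\alpha$, or both $p$-values are at most $\alpha$. For $\alpha\le\exp(-\delta)$, conditioning on $U$ gives
$$\mathrm{FDR}=\alpha+w\alpha^2\{\mathbb E(\omega\mid P\le\alpha)-\mathbb E(\omega\mid P\le w\alpha)\}.$$
As in (5.3), $\mathbb E(\omega\mid X\ge x)=1+\varepsilon h(x)\,\mathbb E(\omega U)+o(\varepsilon)$, where $\mathbb E(\omega U)>0$. So for small $\varepsilon$, the term in braces is positive at $\alpha=\mathbb P(X\ge x)$ and $w=\mathbb P(X\ge x')/\alpha$. It stays positive at a nearby rational $w$. ∎

## 6 Numerical Values and Discussion

Table 1 evaluates Theorem 4.1 at $\alpha=0.05$, rounding upward. The entries hold for every $n$. For comparison, the arbitrary-dependence bound $\alpha\sum_{k\le n}1/k$ is about $0.49$ at $n=10^4$ and $0.72$ at $n=10^6$.

*Table 1. Upper bounds on $W_K^+(0.05)$. The first is sharp up to rounding.*

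| $K$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| $\tau$ | $\log20$ | 4.5 | 8.5 | 14 |
| Bound | 0.200 | 0.237 | 0.302 | 0.366 |

The limit in Theorem 4.2 can be written as $\Psi(c)=1-\Phi(z)+(z+c)\phi(z)$, where $c=\phi(z)/\Phi(z)$. This gives $\Psi(0.0175)\approx0.05$. Thus, with many factors and nonnegative loadings, the largest nominal level that guarantees an FDR of $0.05$ for all laws is about $0.0175/\sqrt K$. With loadings of either sign, Theorem 4.3 gives about $0.072/K$.

## 7 Concluding Remarks

The usual argument for BH under positive correlation depends on the error law. Among i.i.d. errors with a density and finite variance, nonnegative correlation guarantees the classical bound only for the normal law, and nonnegative loadings guarantee it exactly for the IFR laws. With no shape assumption, nonnegative loadings on $K$ independent factors still give a bound that does not depend on $n$. Theorem 4.2 determines its order and its limit.

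The worst cases use multimodal noise and very many tests, so they should not be read as typical behavior. Theorem 3.3 shows, however, that Student noise with a normal factor already violates the nominal level for large $n$.

Three questions remain open. We do not know the exact value of $W_K^+(\alpha)$ for fixed $K\ge2$. We do not know whether the order $\sqrt K$ can be reached with a single noise law shared by all tests. It would also be useful to have sharp bounds for particular non-IFR families, such as the Student laws.
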